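\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Large-dimensional Factor Analysis without Ellipticity:\\ Minimax Rates for Arbitrarily Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

He, Kong, Yu and Zhang showed that the loadings of $p$ series can be estimated from $n$ observations with squared error $1/n+1/p^2$, without moments, when factors and errors are jointly elliptical. We remove ellipticity and find the rate that takes its place. The errors may have any cross-sectional dependence, provided that the tails of their one-dimensional projections lie below some function $G$ tending to zero. Each observation may also be multiplied by an arbitrary random scale. For factors of strength $a$, where $a\asymp\sqrt p$ is the pervasive case, an estimator with no tuning parameter has squared error of order
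\[
\frac{p}{na^2}+\frac1{a^4}\Big(\int_0^aG(x)\,dx\Big)^2 .
\]
We prove a matching lower bound whenever $x^2G(x)$ is nondecreasing. For such $G$, the rate $1/n+1/p^2$ therefore survives if and only if $G$ is integrable. The spatial Kendall's tau method is suboptimal for every tail index below two. Our optimal estimator is not known to be computable in polynomial time. For pervasive factors we also give a polynomial-time estimator, which is optimal when $n=O(p)$ and retains the elliptical rates for scores and common components.

\section{Introduction}

An approximate factor model splits a large panel into a low-rank common part and a weakly dependent remainder (Chamberlain and Rothschild, 1983). With pervasive factors and at least four moments, principal component analysis (PCA) estimates the loadings with averaged squared error $O_p(1/n+1/p^2)$; see Bai (2003). Financial and macroeconomic data often cast doubt on such moment conditions, so it is natural to ask how much of this accuracy depends on them.

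He et al.\ (2022), building on Han and Liu (2018) and Fan et al.\ (2018), applied PCA to the spatial Kendall's tau matrix. Their Theorem 3.1 gives this robust two-step (RTS) estimator the rate $1/n+1/p^2$ when factors and errors are jointly elliptical. In that model an observation is a Gaussian vector times a scalar, and all the heavy tails come from the scalar. They left the removal of ellipticity as a problem for future work.

Later work falls into three groups. Cen et al.\ (2026) keep joint ellipticity and allow weak factors and anomalies. Without anomalies, their squared error is $p^{2\max(1-\delta,0)}/n+p^{-2\delta}$ for factors of strength $p^{\delta/2}$. A second group exchanges ellipticity for moments. Barigozzi et al.\ (2026) truncate data that have more than two moments, and He et al.\ (2023) obtain $1/n+1/p$ with the Huber loss for independent symmetric errors of finite variance. The third group is quantile factor analysis, which obtains $1/n+1/p$ without error moments. It requires bounded factors, error densities bounded below, and either independence across series (Chen et al., 2021) or a concentration condition on the error array (Liu, 2026). These results do not determine how the attainable accuracy depends on the tails of cross-sectionally dependent errors.

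We answer this question under a quantile version of the bounded-eigenvalue condition: every unit linear combination of the errors has its tail below one function $G$ with $G(x)\to0$. Our contributions are threefold. First, we construct an estimator with the rate displayed in the abstract. It needs no knowledge of $G$ or of the factor strengths, and the model of He et al.\ (2022) is a special case. Second, we prove that this rate is minimax. For pervasive factors and $G(x)=\min(1,x^{-\alpha})$ it equals
\begin{equation}\label{eq:phase}
\frac1n+
\begin{cases}
p^{-1-\alpha},&0<\alpha<1,\\
p^{-2}\log^2p,&\alpha=1,\\
p^{-2},&1<\alpha\le2.
\end{cases}
\end{equation}
The second term is an exact failure of identification, which persists for $n=\infty$. Third, we show that the squared error of RTS can be as large as $p^{-\alpha}$, and we give a polynomial-time estimator with squared error $1/n+1/p$ for every $G$. For example, when $n=p$ and $\alpha=1/2$, both new estimators attain $p^{-1}$, while RTS cannot guarantee better than $p^{-1/2}$.

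Several ideas are borrowed. Minimizing the worst discrepancy over low-dimensional projections is the principle behind the estimators of Maronna and Yohai (1993) and Tyler (1994). Novikov et al.\ (2023) use symmetry in place of moments for location estimation. Lemma \ref{lem:inlier} is a sample analogue of the factorization theorem of Nikishin (1970), and its proof uses Gaussian rounding as in Depersin and Lecu\'e (2022). Reweighting by semidefinite programs comes from robust mean estimation (Cheng et al., 2019). The term $p/(na^2)$ is the known Gaussian lower bound (Cai et al., 2013), and the study of identification through characteristic functions goes back to Reiers\o l (1950). The new ingredients are the reduction to nearly symmetric angles in planes and the construction behind Theorem \ref{thm:lower}(a).

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_j$ for the $j$th largest eigenvalue and $\preceq$ for the semidefinite order. Projectors are orthogonal, and lines and planes pass through the origin. The angle $\angle$ between two lines lies in $[0,\pi/2]$. A random vector $x$ is symmetric if $x$ and $-x$ have the same law. Positive constants $c,C$ may change from line to line.

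Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains the proofs. The paper is theoretical and reports no numerical study.

\section{Methodology}

\subsection{The model and the axis of a planar sample}

We observe
\begin{equation}\label{eq:model}
y_t=Lf_t+\epsilon_t,\qquad (f_t,\epsilon_t)=s_t\,(h_t,e_t),\qquad t=1,\dots,n.
\end{equation}
Here $L$ is a $p\times m$ matrix of known, fixed rank $m<p$. The $s_t$ are unobserved nonzero scalars, and $h_t\in\RR^m$ and $e_t\in\RR^p$ are the standardized factors and errors. Let $\cU$ be the column space of $L$ and $P$ the projector onto $\cU$. To be unaffected by $s_t$, our loading estimators use only the line spanned by each $y_t$.

The interquartile mean of real numbers with empirical quantile function $F_n^{-1}$ is $2\int_{1/4}^{3/4}F_n^{-1}(z)\,dz$. To each plane $\cE\subset\RR^p$ we attach a line $\ell(\cE)\subset\cE$, called its \emph{axis}, as follows.
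\begin{enumerate}
\item Let $\ell_t$ be the line spanned by the projection of $y_t$ onto $\cE$. If the projection is zero, let $\ell_t$ be a default line of $\cE$.
\item Choose a pilot line $\ell_0\subset\cE$ that minimizes the $(\lfloor n/2\rfloor+1)$th smallest of the angles $\angle(\ell_0,\ell_t)$. This is a circular form of the least median rule of Rousseeuw (1984).
\item Measure the signed angles from $\ell_0$ to the $\ell_t$ in $(-\pi/2,\pi/2]$. Rotate $\ell_0$ by their interquartile mean to obtain $\ell(\cE)$.
\end{enumerate}
The default line, the orientation and the choice among tied pilots are fixed once for each plane. Thus $\ell(\cE)$ does not depend on a basis of $\cE$.

\subsection{Estimation procedure}

For a projector $Q$ of rank $m$, put
\[
\cF(Q)=\{(u,v):\|u\|=\|v\|=1,\ Qu=u,\ Qv=0\},\qquad
T(Q)=\sup_{(u,v)\in\cF(Q)}\angle\big(\RR u,\ \ell(\operatorname{span}(u,v))\big).
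\]
A small $T(Q)$ means that the data point along $Q$ in every plane spanned by one direction inside $Q$ and one orthogonal to it. Let $\hat P$ be any projector of rank $m$ with $T(\hat P)\le2\inf_QT(Q)$. If the infimum is zero, let $\hat P$ be the limit of a minimizing sequence, which exists by Lemma \ref{lem:geom}.

Write $\hat P=\hat U\hat U^\top$ with $\hat U^\top\hat U=I_m$. We obtain the scores by least squares, as in He et al.\ (2022):
\begin{equation}\label{eq:LF}
\hat L=\sqrt p\,\hat U,\qquad \hat f_t=\hat L^\top y_t/p,\qquad \hat H=(L^\top L)^{-1}L^\top\hat L .
\end{equation}
Since $L\hat H=P\hat L$ and $\|\hat P-P\|=\|(I-P)\hat U\|$, we have
\begin{equation}\label{eq:loss}
\|\hat P-P\|^2\le\frac1p\|\hat L-L\hat H\|_F^2\le m\|\hat P-P\|^2,\qquad
\Big\|\hat H^\top\frac{L^\top L}{p}\hat H-I_m\Big\|=\|\hat P-P\|^2 .
\end{equation}

\subsection{A polynomial-time procedure}

Let $z_t=y_t/\|y_t\|$, with $z_t=0$ if $y_t=0$. For weights $\omega\in[0,1]^n$ let $S(\omega)=n^{-1}\sum_t\omega_tz_tz_t^\top$. Let $U_0$ contain $m$ leading orthonormal eigenvectors of $S(\mathbf 1)$, and set $Q_0=U_0U_0^\top$. Given $Q_k$, solve the semidefinite program
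\begin{equation}\label{eq:sdp}
\min_{\omega\in[0,1]^n}\big\|(I-Q_k)S(\omega)(I-Q_k)\big\|
\quad\text{subject to}\quad U_0^\top S(\omega)U_0\succeq\tfrac12\lambda_m(S(\mathbf 1))I_m
\end{equation}
to within $1/p$ of its optimal value. Let $Q_{k+1}$ project onto $m$ leading eigenvectors of the resulting $S(\omega)$. The output $\tilde P$ is the iterate after $\lceil\log_2p\rceil$ rounds.

\section{Theoretical results}

\noindent\textbf{Assumption A.} (i) The pairs $(h_t,e_t)$ are i.i.d. The $s_t$ are arbitrary nonzero random variables, which may depend on one another and on all the pairs. (ii) The vectors $h_t$ and $e_t$ are independent, and at least one of them is symmetric.

\medskip
\noindent\textbf{Assumption B.} For some $a\ge1$ and every unit vector $u\in\cU$, the variable $u^\top Lh_t$ has a density bounded by $1/(2a)$.

\medskip
\noindent\textbf{Assumption C.} For every unit vector $v\in\RR^p$ and all $x\ge0$, $\PP(|v^\top e_t|>x)\le G(x)$. Here $G$ is a fixed nonincreasing function with $G=1$ on $[0,1]$ and $G(x)\to0$ as $x\to\infty$.

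\medskip
Assumption B measures the strength of the weakest factor without using a variance. If the one-dimensional marginals of $h_t$ have bounded densities, one may take $a\asymp\lambda_m(L^\top L)^{1/2}$. The other factors may be arbitrarily stronger. Assumption C says only that the projections of $e_t$ are uniformly tight. It covers all errors with $\|\EE e_te_t^\top\|\le C$, such errors multiplied by any tight scalar, and rare jumps shared by all series. The errors need no density, and $G$ may decay more slowly than any power.

The model of He et al.\ (2022) is $(f_t,\epsilon_t)=\zeta_t(g_{1t},Ag_{2t})/\|g_t\|$, with $\zeta_t>0$, $g_t=(g_{1t},g_{2t})$ standard Gaussian and $\|A\|$ bounded. It satisfies Assumptions A--C with
\[
s_t=\zeta_t/\|g_t\|,\quad h_t=g_{1t},\quad e_t=Ag_{2t},\quad a=\lambda_m(L^\top L)^{1/2}\asymp\sqrt p,\quad G(x)=\min(1,Cx^{-2}).
\]

The tails enter our results through
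\[
J(a)=\int_0^aG(x)\,dx .
\]
Note that $1\le J(a)\le a$ and that $J(a)/a\to0$ as $a\to\infty$.

\begin{theorem}\label{thm:upper}
Under Assumptions A, B and C, there are $c,C$ depending only on $m$ and $G$ such that, on an event of probability at least $1-C\exp\{-c\min(n,p)\}$,
\[
\frac1p\|\hat L-L\hat H\|_F^2\le C\Big(\frac{p}{na^2}+\frac{J(a)^2}{a^4}\Big).
\]
If Assumption A(ii) is dropped, the same holds with $1/a^2$ in place of $J(a)^2/a^4$.
\end{theorem}

For $a\asymp\sqrt p$ and integrable $G$, this is the rate of He et al.\ (2022, Theorem 3.1) on a much larger class. When $a\asymp\sqrt p$ and $n=O(p)$, it is $1/n$ for every $G$. In the anomaly-free model of Cen et al.\ (2026) it gives $p^{1-\delta}/n+p^{-2\delta}$, whose first term is smaller than theirs for all $\delta\ne1$.

In the absence of the scale $s_t$, symmetry is not needed either.

\begin{corollary}\label{cor:diff}
Let $y_t=\mu+Lh_t+e_t$ with unknown $\mu$, i.i.d.\ pairs $(h_t,e_t)$, and $h_t$ independent of $e_t$. Under Assumptions B and C, the estimator computed from the differences $y_{2t}-y_{2t-1}$, $t\le n/2$, satisfies the first bound of Theorem \ref{thm:upper}.
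\end{corollary}

Indeed, the differenced factors and errors are independent and symmetric. Convolution preserves the density bound. Assumption C holds with $\min\{1,2G(x/2)\}$, whose integral over $[0,a]$ is at most $4J(a)$.

The next theorem shows that both terms are necessary. Let $\mathcal M$ be the class of models that satisfy Assumptions A--C for given $a$ and $G$, with $s_t\equiv1$ and with both $h_t$ and $e_t$ symmetric. This class lies within the settings of both Theorem \ref{thm:upper} and Corollary \ref{cor:diff}.

\begin{theorem}\label{thm:lower}
Suppose that $x^2G(x)$ is nondecreasing, $a\ge1$ and $p\ge2m+2$. There is $c>0$, depending only on $m$, such that the following hold.

(a) Two models in $\mathcal M$ give the data the same law, while their loading projectors satisfy $\|P_0-P_1\|\ge cJ(a)/a^2$.

(b) For every $n$ and every estimator $\check P$,
\[
\sup_{\mathcal M}\PP\Big(\|\check P-P\|^2\ge c\min\Big\{1,\frac p{na^2}+\frac{J(a)^2}{a^4}\Big\}\Big)\ge\frac14 .
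\]
\end{theorem}

For $a\asymp\sqrt p$ and such $G$, the minimax rate is thus $1/n+J(\sqrt p)^2/p^2$. This proves \eqref{eq:phase}. It also shows that $1/n+1/p^2$ is attainable for all $(n,p)$ exactly when $\int_0^\infty G<\infty$. A sharper analysis of RTS could not give these rates.

\begin{proposition}\label{prop:kendall}
Let $P_K$ project onto $m$ leading eigenvectors of the spatial Kendall's tau matrix
\[
\hat K=\binom n2^{-1}\sum_{t<t'}\frac{(y_t-y_{t'})(y_t-y_{t'})^\top}{\|y_t-y_{t'}\|^2}.
\]
There are models in $\mathcal M$ with $a=\sqrt p$, and $c>0$ depending only on $m$, such that $\PP\{\|P_K-P\|^2\ge cG(\sqrt p)^2\}\to1$ whenever $nG(\sqrt p)\to\infty$.
\end{proposition}

For tail index $\alpha<2$ this error is $p^{-\alpha}$, which exceeds \eqref{eq:phase} in order once $n/p^\alpha\to\infty$.

The last two results concern pervasive factors, with $\min(n,p)\to\infty$. They need neither symmetry nor independence between factors and errors.

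\medskip
\noindent\textbf{Assumption D.} We have $a\ge c\sqrt p$, the eigenvalues of $L^\top L/p$ lie in $[c,C]$, and $\|h_t\|=O_p(1)$.

\begin{theorem}\label{thm:poly}
Under Assumptions A(i), B, C and D, the polynomial-time estimator satisfies $\|\tilde P-P\|^2=O_p(1/n+1/p)$.
\end{theorem}

When $a=\sqrt p$, the models used to prove Theorem \ref{thm:lower} satisfy Assumption D. Hence $\tilde P$ is rate-optimal for $n=O(p)$.

\begin{theorem}\label{thm:scores}
Let Assumptions A(i), B, C and D hold. Let $\bar P$ be a projector of rank $m$ that is a measurable, permutation-invariant function of the lines $\RR y_1,\dots,\RR y_n$, with $\|\bar P-P\|^2=O_p(1/n+1/p)$. Define $\hat L,\hat f_t,\hat H$ from $\bar P$ as in \eqref{eq:LF}. For each $t$ with $s_t=O_p(1)$,
\[
\|\hat H\hat f_t-f_t\|^2=O_p\Big(\frac1p+\frac1{n^2}\Big),\qquad
\frac1p\|\hat L\hat f_t-Lf_t\|^2=O_p\Big(\frac1n+\frac1p\Big).
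\]
\end{theorem}

This applies to $\hat P$ and $\tilde P$ when the choices in their definitions are made measurably from the unordered lines. It extends the rates in Theorems 3.2 and 3.3 of He et al.\ (2022) to every $G$.

\section{Discussion}

Joint ellipticity is not what makes the rate $1/n+1/p^2$ possible. Heavy tails in the factors or in a common scale cost nothing. Heavy tails in the projections of the errors leave the sampling error unchanged and multiply the identification error by $J(a)$.

Three limitations remain. We do not know whether the rate of Theorem \ref{thm:upper} can be attained in polynomial time over the whole class when $n\gg p$ or the factors are weak. The pairs $(h_t,e_t)$ are serially independent, although $s_t$ is unrestricted. Finally, errors with i.i.d.\ coordinates of infinite variance do not satisfy Assumption C with a fixed $G$ unless they are rescaled, which reduces $a$. Entrywise quantile methods exploit that extra structure, and their assumptions are not nested with ours.

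\appendix
\section{Proofs of Main Theorems}

Put $x_t=Lh_t+e_t$, so that $y_t=s_tx_t$, and let $\rho=J(a)/a$. For a unit vector $v$, Assumption C gives
\begin{equation}\label{eq:rho}
\EE\min(1,|v^\top e_t|/a)\le\rho .
\end{equation}
For a unit vector $u\in\cU$ and $\gamma>0$, Assumptions B and C give, with no use of independence,
\begin{equation}\label{eq:ball}
\PP(|u^\top x_t|\le\gamma a)\le\PP(|u^\top Lh_t|\le2\gamma a)+G(\gamma a)\le2\gamma+G(\gamma a).
\end{equation}
We write $\PP_n$ for the empirical measure. For i.i.d.\ data and a class of sets of VC dimension $d$,
\begin{equation}\label{eq:vc}
\sup|\PP_n-\PP|\le C\sqrt{d/n}+\sqrt{z/(2n)}\quad\text{with probability at least }1-\exp(-z).
\end{equation}
This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. We begin with three lemmas.

\begin{lemma}\label{lem:geom}
For any data and any projectors $Q,Q'$ of rank $m$, $\|Q-Q'\|\le T(Q)+T(Q')$. Consequently $\|\hat P-P\|\le3T(P)$.
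\end{lemma}

\begin{proof}
Assume $Q\ne Q'$ and let $\vartheta\in(0,\pi/2]$ be their largest principal angle, so that $\|Q-Q'\|=\sin\vartheta$. The corresponding principal vectors are unit vectors $u,u'$ in the two ranges with $Qu'=u\cos\vartheta$ and $Q'u=u'\cos\vartheta$. Set
\[
v=(u'-u\cos\vartheta)/\sin\vartheta,\qquad v'=(u'\cos\vartheta-u)/\sin\vartheta .
\]
Then $(u,v)\in\cF(Q)$ and $(u',v')\in\cF(Q')$, and both pairs span the same plane $\cE$. Therefore
\[
\vartheta\le\angle(\RR u,\ell(\cE))+\angle(\RR u',\ell(\cE))\le T(Q)+T(Q').
\]
The last claim follows from $T(\hat P)\le2T(P)$ if $\inf T>0$. If $\inf T=0$, every minimizing sequence is Cauchy, and its limit lies within $T(P)$ of $P$.
\end{proof}

\begin{lemma}\label{lem:inlier}
Under Assumptions A(i) and C, the following hold.

(a) $\PP(\|e_t\|>K\sqrt p)\le6G(K/2)$ for all $K>0$.

(b) For $\eta\in(0,1)$ there are $c_\eta,C_\eta$, depending only on $\eta$ and $G$, such that with probability at least $1-2\exp(-c_\eta n)$ some index set $\mathcal I$ satisfies
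\[
|\mathcal I|\ge(1-\eta)n,\qquad \frac1n\sum_{t\in\mathcal I}e_te_t^\top\preceq\sigma^2I,\qquad \sigma^2=C_\eta(1+p/n).
\]
\end{lemma}

\begin{proof}
(a) Let $v$ be uniform on the unit sphere and independent of $e_t$. The variable $pv_1^2$ has mean $1$ and second moment at most $3$. By the Paley--Zygmund inequality, $|v^\top e_t|\ge\|e_t\|/(2\sqrt p)$ with conditional probability at least $3/16$. Hence $\frac3{16}\PP(\|e_t\|>K\sqrt p)\le G(K/2)$.

(b) Choose $K$ with $6G(K/2)\le\eta/4$ and put $\bar e_t=e_t1\{\|e_t\|\le K\sqrt p\}$. By Hoeffding's inequality, with probability at least $1-\exp(-c_\eta n)$ we have $\bar e_t=e_t$ for all but $\eta n/2$ indices.

Let $\delta=\eta/16$ and choose $K'$ with $2G(K')\le\delta/4$. For $\|\beta\|\le R$,
\[
\EE(1-\cos\beta^\top\bar e_t)\le\delta/4+(RK')^2/2 .
\]
The function $1-\cos$ is $1$-Lipschitz and vanishes at zero. By symmetrization and contraction, the expected supremum over $\|\beta\|\le R$ of the difference between the sample mean and this expectation is at most $4RK\sqrt{p/n}$. Take $R=c(1+p/n)^{-1/2}$, with $c$ so small that both $(RK')^2/2$ and $4RK\sqrt{p/n}$ are at most $\delta/4$. By bounded differences, with probability at least $1-\exp(-c_\eta n)$,
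\begin{equation}\label{eq:cos}
\sup_{\|\beta\|\le R}\frac1n\sum_t(1-\cos\beta^\top\bar e_t)\le\delta .
\end{equation}

Put $\tau=1/(\delta R^2)$ and let $M\succeq0$ maximize
\[
\frac1n\sum_t\log(1+\bar e_t^\top M\bar e_t)-\tau\Tr M .
\]
A maximizer exists because the objective tends to $-\infty$ as $\Tr M\to\infty$. Differentiating in the directions $vv^\top$ and $\pm M$ gives
\begin{equation}\label{eq:kkt}
\frac1n\sum_t\frac{\bar e_t\bar e_t^\top}{1+\bar e_t^\top M\bar e_t}\preceq\tau I,\qquad
\tau\Tr M=\frac1n\sum_t\frac{\bar e_t^\top M\bar e_t}{1+\bar e_t^\top M\bar e_t}\le1 .
\end{equation}
With the data fixed, draw $\beta\sim N(0,M)$. By Markov's inequality, $\|\beta\|>R$ has probability at most $\Tr M/R^2\le\delta$. Averaging over $\beta$ and using \eqref{eq:cos} yields
\[
\frac1n\sum_t\big\{1-\exp(-\bar e_t^\top M\bar e_t/2)\big\}\le3\delta .
\]
Thus at most $8\delta n=\eta n/2$ indices have $\bar e_t^\top M\bar e_t>1$. Let $\mathcal I$ consist of the indices with $\bar e_t=e_t$ and $\bar e_t^\top M\bar e_t\le1$. Then \eqref{eq:kkt} gives the claim with $\sigma^2=2\tau$.
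\end{proof}

\begin{lemma}\label{lem:sym}
Let Assumptions A, B and C hold, and let $(u,v)\in\cF(P)$. Put $r_t=v^\top x_t/u^\top x_t$, with $r_t=0$ if $u^\top x_t=0$. For every $b>0$,
\[
|\PP(r_t>b)-\PP(r_t<-b)|\le\rho,\qquad \PP(|u^\top x_t|\le|v^\top x_t|)\le\rho .
\]
\end{lemma}

\begin{proof}
Write $\xi=u^\top Lh_t$, $W_1=u^\top e_t$ and $W_2=v^\top e_t$. Then $r_t=W_2/(\xi+W_1)$ almost surely. Under either symmetry in Assumption A(ii), $-r_t$ has the law of $W_2/(\xi-W_1)$.

Condition on $e_t$, and let $D$ be the open interval with endpoints $0$ and $W_2/b$. We must compare the events $\xi+W_1\in D$ and $\xi-W_1\in D$. The intervals $D-W_1$ and $D+W_1$ are translates by $2|W_1|$, so each of their set differences has length at most $2|W_1|$. By Assumption B and independence, the conditional probabilities differ by at most $\min(1,|W_1|/a)$. Likewise, the conditional probability of $|\xi+W_1|\le|W_2|$ is at most $\min(1,|W_2|/a)$. Now apply \eqref{eq:rho}.
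\end{proof}

\section*{Proof of Theorem \ref{thm:upper}}

By \eqref{eq:loss} and Lemma \ref{lem:geom}, it suffices to bound $T(P)$. Take $\sigma$ from Lemma \ref{lem:inlier} with $\eta=1/16$, and put $w=256\sigma/a$. We may assume $G(a/64)\le1/32$ and $w\le\pi/8$. Otherwise either $a$ is bounded above or $p/(na^2)$ is bounded below. The theorem is then trivial, because $J(a)\ge1$ and the loss is at most $m$.

\emph{Step 1: most angles are small.} Apply \eqref{eq:ball} with $\gamma=1/64$, and apply \eqref{eq:vc} to slabs in the $m$-dimensional space $\cU$. With probability at least $1-C\exp(-cn)$,
\[
\PP_n(|u^\top x_t|\le a/64)\le1/8\quad\text{for all unit }u\in\cU .
\]
For a unit vector $v\perp\cU$ we have $v^\top x_t=v^\top e_t$. On the event of Lemma \ref{lem:inlier}, Markov's inequality within $\mathcal I$ gives $\PP_n(|v^\top x_t|>4\sigma)\le1/16+1/16$ for all such $v$. Hence, simultaneously for all $(u,v)\in\cF(P)$,
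\begin{equation}\label{eq:most}
\text{at least $3n/4$ indices satisfy $u^\top x_t\ne0$ and $|r_t|\le w$.}
\end{equation}

\emph{Step 2: a formula for the axis.} Fix $(u,v)\in\cF(P)$ and measure angles in $\cE=\operatorname{span}(u,v)$ from $u$ towards $v$. By \eqref{eq:most}, more than half of the $\ell_t$ lie within $w$ of $\RR u$. By the definition of the pilot, more than half also lie within $w$ of $\ell_0$. Some $\ell_t$ does both, so $\ell_0$ has an angle $\phi_0$ with $|\phi_0|\le2w\le\pi/4$.

The axis has angle $\bar\phi$, the interquartile mean of representatives $\phi_t\in[\phi_0-\pi/2,\phi_0+\pi/2]$ of the angles of the $\ell_t$. The interior of this interval contains $(-\pi/4,\pi/4)$. Therefore
\begin{equation}\label{eq:good}
\phi_t=\arctan r_t\quad\text{whenever }|v^\top x_t|<|u^\top x_t| .
\end{equation}
Let $N_\pm(z)=\PP_n(\pm\phi_t>z)$ and $k(s)=\min\{1,\max(0,2s-1/2)\}$. Integrating the positive and negative parts of the quantile function over their level sets gives
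\[
\bar\phi=\int_0^\infty\{k(N_+(z))-k(N_-(z))\}\,dz .
\]
By \eqref{eq:most} and \eqref{eq:good}, $N_\pm(z)\le1/4$ for $z\ge w$, so the integrand vanishes there. Since $k$ is $2$-Lipschitz with values in $[0,1]$,
\begin{equation}\label{eq:axis}
|\bar\phi|\le w\min\Big\{1,\ 2\sup_{0<z\le w}|N_+(z)-N_-(z)|\Big\}.
\end{equation}
In particular $T(P)\le w$. We have not used Assumption A(ii), so the second assertion of the theorem is proved. The first follows as well when $n\le p$, since then $w^2\le Cp/(na^2)$.

\emph{Step 3: cancellation when $n>p$.} Each of the events $\{r_t>b\}$, $\{r_t<-b\}$ and $\{|v^\top x_t|<|u^\top x_t|\}$ has the form $\{(\beta_1^\top x_t)(\beta_2^\top x_t)>0\}$. These sets are unions of two intersections of two half-spaces, so their VC dimension is at most $Cp$. By \eqref{eq:vc}, with probability at least $1-\exp(-p)$ their empirical and true probabilities all differ by at most $C\sqrt{p/n}$. On this event, \eqref{eq:good} and Lemma \ref{lem:sym} give, for all $(u,v)\in\cF(P)$ and $0<z\le w$,
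\begin{align*}
|N_+(z)-N_-(z)|&\le|\PP_n(r_t>\tan z)-\PP_n(r_t<-\tan z)|+2\PP_n(|u^\top x_t|\le|v^\top x_t|)\\
&\le3\rho+C\sqrt{p/n}.
\end{align*}
Now $w\le C/a$, so \eqref{eq:axis} yields $T(P)\le Ca^{-1}\{J(a)/a+\sqrt{p/n}\}$. \qed

\section*{Proof of Theorem \ref{thm:lower}}

Let $b_1,\dots,b_p$ be an orthonormal basis. The hypothesis implies that $G$ is continuous, that $G(x)\ge\min(1,x^{-2})$, and that
\begin{equation}\label{eq:doubling}
G(x/K)\le K^2G(x)\quad\text{for }K\ge1 .
\end{equation}

\emph{Step 1: the factor law.} Let $X\in[1,a]$ satisfy $\PP(X>x)=G(x)$ for $x<a$, so that $\EE X=J(a)$. Let $\mu$ be the law of $XV$, where $V$ is independent of $X$ and uniform on $[-1,1]$. Then $\mu$ is symmetric, is supported on $[-a,a]$, and has two-sided tail at most $G$.

Put $\operatorname{Cin}(z)=\int_0^z(1-\cos x)x^{-1}dx$. The ratio $\operatorname{Cin}(z)/\log(1+z^2)$ is positive and continuous on $(0,\infty)$, with limits $1/4$ and $1/2$. It is therefore bounded below by some $c_0\in(0,1)$. Define
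\[
\Lambda=\frac{ma^2}{c_0J(a)},\qquad \Pi(dx)=\frac{\Lambda\,\mu(dx)}{|x|},\qquad
\varphi(z)=\exp\int\{\exp(izx)-1\}\,\Pi(dx).
\]
Since $\int|x|\,\Pi(dx)=\Lambda<\infty$, the function $\varphi$ is the characteristic function of a symmetric infinitely divisible variable $F$. Its variance is $\Lambda J(a)/2=ma^2/(2c_0)$. Concavity gives $\log(1+z^2X^2)\ge(X/a)^2\log(1+z^2a^2)$, and hence
\[
-\log\varphi(z)=\Lambda\,\EE\frac{\operatorname{Cin}(|z|X)}{X}\ge m\log(1+a^2z^2)\ge\log(1+ma^2z^2).
\]
By Fourier inversion, $F$ has a density bounded by $1/(2a\sqrt m)$.

\emph{Step 2: two error laws in the plane.} Let $q(y)=1/(\pi\cosh y)$, a probability density with variance $\pi^2/4$. For real $y$ and complex $z$ with $|z-y|\le1$,
\[
|\cosh z|\ge\cosh(\operatorname{Re}z)\cos1\ge(\cosh y)/6 .
\]
Cauchy's estimate gives $|q^{(k)}|\le6\,k!\,q$. Also $q(y')\le3^kq(y)$ for $|y'-y|\le k$. With $\Delta_dq(y)=q(y)-q(y-d)$, it follows that
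\begin{equation}\label{eq:differences}
|\Delta_{d_1}\cdots\Delta_{d_k}q|\le6\cdot3^k\,k!\,|d_1\cdots d_k|\,q\quad\text{if all }|d_j|\le1 .
\end{equation}
Let
\[
\nu=\frac{31}{32}\sum_{j\ge0}32^{-j}\mu^{*j},\qquad \theta=\frac1{672\Lambda}.
\]
Then $\mu^{*k}*\nu\le32^k\nu$ as measures, and $\theta a\le1$. Put $\Gamma_0=\nu\otimes q$. For $k\ge1$ define a signed measure on $\RR^2$ by
\[
\Gamma^{(k)}=\frac1{k!}\int(\delta_{x_1+\dots+x_k}*\nu)\otimes(\Delta_{\theta x_1}\cdots\Delta_{\theta x_k}q)\ \Pi(dx_1)\cdots\Pi(dx_k),
\]
where $\delta_x$ is the point mass at $x$. By \eqref{eq:differences}, the integral converges absolutely and
\[
|\Gamma^{(k)}|\le6(3\theta\Lambda)^k(\mu^{*k}*\nu)\otimes q\le6\cdot7^{-k}\,\Gamma_0 .
\]
The coefficients $6\cdot7^{-k}$ sum to one. Hence $\Gamma_1=\Gamma_0+\sum_{k\ge1}\Gamma^{(k)}$ satisfies $0\le\Gamma_1\le2\Gamma_0$. Taking Fourier transforms term by term,
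\begin{equation}\label{eq:fourier}
\widehat\Gamma_1(z_1,z_2)=\widehat\Gamma_0(z_1,z_2)\exp\int\exp(iz_1x)\{1-\exp(i\theta z_2x)\}\,\Pi(dx)
=\widehat\Gamma_0(z_1,z_2)\frac{\varphi(z_1)}{\varphi(z_1+\theta z_2)} .
\end{equation}
This function is real and equals one at the origin. So $\Gamma_1$, like $\Gamma_0$, is a symmetric probability measure.

\emph{Step 3: proof of (a).} In model $j\in\{0,1\}$, let $h_t$ have independent coordinates distributed as $F/a$. Independently, let $(W_1,W_2)\sim\Gamma_j$, and set
\[
L_j=a\,(b_1,\dots,b_{m-1},\ b_m+j\theta b_{m+1}/10),\qquad e_t=W_1b_m+W_2b_{m+1}/10 .
\]
By \eqref{eq:fourier}, the pair $(F+W_1,\ j\theta F+W_2)$ has the same law for $j=0$ and $j=1$. Hence so does $y_t$. The two loading spaces have largest principal angle $\arctan(\theta/10)$, so $\|P_0-P_1\|\ge cJ(a)/a^2$.

It remains to check Assumptions B and C. For a unit vector $u$ in the loading space, $u^\top L_jh_t$ is a linear combination of independent copies of $F$, with one coefficient at least $1/\sqrt m$ in modulus. Its density is therefore at most $1/(2a)$. For a unit vector $v$ and $x\ge1$, the bound $\Gamma_j\le2\Gamma_0$, a union bound, Chebyshev's inequality and \eqref{eq:doubling} give
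\begin{align*}
\PP(|v^\top e_t|>x)&\le2\Gamma_0(|W_1|>x/2)+2\Gamma_0(|W_2|>5x)\\
&\le2\sum_{k\ge1}32^{-k}k\,G\Big(\frac x{2k}\Big)+\frac{\pi^2}{50x^2}
\le\Big(8\sum_{k\ge1}k^332^{-k}+\frac15\Big)G(x)\le G(x).
\end{align*}
For $x<1$ there is nothing to prove. Both models thus belong to $\mathcal M$.

\emph{Step 4: proof of (b).} By (a), any estimator errs by at least $\|P_0-P_1\|/2$ with probability at least $1/2$ in one of the two models. It remains to obtain the term $\min\{1,p/(na^2)\}$, for which we use the standard Gaussian argument.

Choose $N\ge\max\{4,\exp(cp)\}$ unit vectors $v_j\perp b_1,\dots,b_m$ at mutual distance at least $1/2$. Take $h_t$ and $e_t$ independent and standard Gaussian, with loading matrices
\[
a\,(b_1,\dots,b_{m-1},\ b_m\cos\vartheta+v_j\sin\vartheta),\qquad \sin^2\vartheta=c'\min\{1,p/(na^2)\},\quad c'\le1/2 .
\]
These models belong to $\mathcal M$. For $j\ne k$, their projectors satisfy
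\[
\|P^{(j)}-P^{(k)}\|^2\ge\tfrac18\sin^2\vartheta,\qquad \|P^{(j)}-P^{(k)}\|_F^2\le8\sin^2\vartheta .
\]
The Kullback--Leibler divergence between two of the sample laws is
\[
\frac{na^4}{4(1+a^2)}\|P^{(j)}-P^{(k)}\|_F^2\le2c'p,
\]
which is at most $(\log N)/4$ for small $c'$. By Fano's inequality, every test among these models has worst-case error probability at least $1-1/4-\log2/\log N\ge1/4$. So in one of them $\|\check P-P\|^2\ge\sin^2\vartheta/32$ with probability at least $1/4$. Taking the larger of the two lower bounds proves (b). \qed

\section*{Proof of Proposition \ref{prop:kendall}}

Let $\gamma=G(\sqrt p)$, $L=\sqrt p\,(b_1,\dots,b_m)$ and $h_t\sim N(0,I_m)$. Let $e_t=\sqrt{p/2}\,B_t(b_m+b_{m+1})$, where $B_t$ is independent of $h_t$, equals $\pm1$ with probability $\gamma/2$ each, and is zero otherwise. For a unit vector $v$,
\[
\PP(|v^\top e_t|>x)\le\gamma1\{x<\sqrt p\}\le G(x).
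\]
So this model belongs to $\mathcal M$ with $a=\sqrt p$.

The entry $Z=b_{m+1}^\top\hat Kb_m$ is a U-statistic. Given $d=(B_1-B_2)/\sqrt2$, its kernel has the law of
\[
\frac{dY}{Y^2+d^2+R},
\]
where $Y\sim N(d,2)$ and $R\sim2\chi^2_{m-1}$ are independent. The kernel vanishes if $d=0$. If $d\ne0$ its mean is positive, because the density of $Y$ is larger at $y$ than at $-y$ whenever $dy>0$. The variable $d$ takes four nonzero values, and $\gamma/2\le\PP(d\ne0)\le2\gamma$. Hence $\EE Z\ge c\gamma$.

The kernel is bounded by $1/2$, so Hoeffding's variance bound for U-statistics gives $\operatorname{Var}Z\le(2/n)(2\gamma/4)=\gamma/n$. Thus $Z\ge c\gamma/2$ with probability tending to one when $n\gamma\to\infty$. Finally, $\|\hat K\|\le1$ and $(I-P_K)\hat KP_K=0$ imply
\[
|Z|\le\|(I-P)\hat KP\|\le2\|P_K-P\| ,
\]
which proves the claim. \qed

\section*{Proof of Theorem \ref{thm:poly}}

By Assumption D and Lemma \ref{lem:inlier}(a), $\|x_t\|=O_p(\sqrt p)$. Together with \eqref{eq:ball}, this gives a constant $\kappa\in(0,1)$ such that $\EE(u^\top z_t)^2\ge2\kappa$ for all unit $u\in\cU$ and all large $p$. The matrices $z_tz_t^\top$ do not involve $s_t$ and are i.i.d. Apply Hoeffding's inequality to the $m^2$ entries of $S(\mathbf 1)$ in an orthonormal basis of $\cU$. It follows that $\lambda_m(S(\mathbf 1))\ge\kappa$ with probability tending to one.

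Put $\eta=(\kappa/8)^2$. By \eqref{eq:ball}, with probability tending to one at most $\eta n/2$ indices have $\|x_t\|\le\eta a/8$. Remove them from the set given by Lemma \ref{lem:inlier}(b) at level $\eta/2$, and let $\iota\in\{0,1\}^n$ be the indicator of what remains. At most $\eta n$ entries of $\iota$ vanish.

For a matrix $A$ define the seminorm $|A|_\omega=\|AS(\omega)^{1/2}\|$, which is at most $\|A\|$. Since $(I-P)z_t=\pm(I-P)e_t/\|x_t\|$,
\[
|I-P|_\iota\le\delta:=C(1/n+1/p)^{1/2},
\]
where we take $C\ge1$. Moreover $S(\iota)\succeq S(\mathbf 1)-\eta I$ and $\eta\le\kappa/2$, so $\iota$ is feasible in \eqref{eq:sdp}.

Let $\theta_k=\|Q_k-P\|$ and let $\omega$ be the weights computed from $Q_k$. Comparing $\omega$ with $\iota$ in \eqref{eq:sdp},
\[
|I-P|_\omega\le|I-Q_k|_\omega+\theta_k\le|I-Q_k|_\iota+p^{-1/2}+\theta_k\le2\delta+2\theta_k .
\]
Split $\omega=\omega'+\omega''$ with $\omega'_t=\omega_t\iota_t$. Then $\|S(\omega')\|\le1$ and $\|S(\omega'')\|\le\eta$, so
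\[
\|(I-P)S(\omega)\|\le|I-P|_{\omega'}+\sqrt\eta\,|I-P|_{\omega''}\le\delta+\frac\kappa8(2\delta+2\theta_k).
\]
Feasibility of $\omega$ gives $\lambda_m(S(\omega))\ge\kappa/2$. The eigenvector equation for $Q_{k+1}$ then yields
\[
\theta_{k+1}=\|(I-P)Q_{k+1}\|\le\frac2\kappa\|(I-P)S(\omega)\|\le\frac{3\delta}\kappa+\frac{\theta_k}2 .
\]
Since $\theta_0\le1$, after $\lceil\log_2p\rceil$ rounds we have $\|\tilde P-P\|\le6\delta/\kappa+1/p$. \qed

\section*{Proof of Theorem \ref{thm:scores}}

Let $\theta=\|\bar P-P\|$ and $B=P(I-\bar P)$. Then $\|BP\|=\theta^2$ and $\|B\|_F^2\le m\theta^2$. From $L\hat H\hat f_t=P\bar Py_t$ we obtain
\begin{equation}\label{eq:score}
L(\hat H\hat f_t-f_t)=s_t\,(-BPLh_t+Pe_t-Be_t).
\end{equation}
The first term in parentheses is $O_p(\sqrt p\,\theta^2)$. The second is $O_p(1)$, by Assumption C applied to a basis of $\cU$.

For the third, fix $\eta$ and $K$. On the event of Lemma \ref{lem:inlier}(b), $n^{-1}\sum_{t\in\mathcal I}\|Be_t\|^2\le m\sigma^2\theta^2$. So at most $(\eta+m/K^2)n$ indices have $\|Be_t\|>K\sigma\theta$. Since $\bar P$ is a permutation-invariant function of $x_1,\dots,x_n$, the probability of this inequality is the same for every $t$. It is therefore at most $\eta+m/K^2+o(1)$. As $\eta$ and $K$ are arbitrary,
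\[
\|Be_t\|=O_p\big(\theta\sqrt{1+p/n}\big)=O_p\{\sqrt p\,(1/n+1/p)\}.
\]
The smallest singular value of $L$ is of order $\sqrt p$, so \eqref{eq:score} gives $\|\hat H\hat f_t-f_t\|=O_p(1/n+1/\sqrt p)$.

For the common components,
\[
\hat L\hat f_t-Lf_t=s_t\{(\bar P-P)x_t+Pe_t\}.
\]
Since $\|x_t\|=O_p(\sqrt p)$, the norm of this vector is $O_p(\sqrt p\,\theta+1)$, as required. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Barigozzi, M., Cho, H., Maeng, H. (2026). Tail-robust factor modelling of vector and tensor time series in high dimensions. arXiv:2407.09390.
\item Cai, T.T., Ma, Z., Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41, 3074--3110.
\item Cen, Z., Yan, H., Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.
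\item Chamberlain, G., Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.
\item Chen, L., Dolado, J.J., Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.
\item Cheng, Y., Diakonikolas, I., Ge, R. (2019). High-dimensional robust mean estimation in nearly-linear time. \emph{Proceedings of SODA 2019}.
\item Depersin, J., Lecu\'e, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50, 511--536.
\item Fan, J., Liu, H., Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} 46, 1383--1414.
\item Han, F., Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. \emph{J. Amer. Statist. Assoc.} 113, 252--268.
\item He, Y., Kong, X., Yu, L., Zhang, X. (2022). Large-dimensional factor analysis without moment constraints. \emph{J. Bus. Econom. Statist.} 40, 302--312. arXiv:1908.04957.
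\item He, Y., Li, L., Liu, D., Zhou, W.-X. (2023). Huber principal component analysis for large-dimensional factor models. arXiv:2303.02817.
\item Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
\item Maronna, R.A., Yohai, V.J. (1993). Bias-robust estimates of regression based on projections. \emph{Ann. Statist.} 21, 965--990.
\item Nikishin, E.M. (1970). Resonance theorems and superlinear operators. \emph{Russian Math. Surveys} 25(6), 125--187.
\item Novikov, G., Steurer, D., Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.
\item Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
\item Rousseeuw, P.J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\item Tyler, D.E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. \emph{Ann. Statist.} 22, 1024--1044.
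\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
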